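# Mesh dependence of globalized projected Newton methods: an $h^{-4}$ lower bound and a sharp threshold for the merit norm

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The projected Newton method of Chen and Vuik computes nonnegative solutions of discretized reaction–diffusion systems. It tests clipped Newton steps against the Euclidean residual and takes a projected gradient step when they fail. We show that its local superlinear convergence cannot be made uniform in the mesh size $h$. We consider exact linear solves and periodic finite difference systems in at most three dimensions. The reaction terms have bounded second derivatives, the solution is uniformly regular, and the system is scaled to have a Jacobian of norm of order one. For a bimolecular reaction, there are smooth starting points arbitrarily close to the solution from which halving the error takes a number of iterations of exact order $h^{-4}$. If the residual is measured in the discrete $H^{s-2}$ norm, $1\le s\le2$, there is a sharp threshold. For $s\ge3/2$, the worst-case local iteration count has order $h^{-2s}$. For $s<3/2$, local convergence is mesh independent, with Q-order at least $2-2s/3$. A second example shows that, for the Euclidean residual, no choice of scalar scaling, damping, gradient step lengths or switching avoids order $1/h$ iterations while the residual stays bounded.

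KEY WORDS: nonlinear equations with constraints; projected Newton method; mesh independence; lower bound; truncation in Sobolev spaces

## 1. INTRODUCTION

An implicit time step for a reacting flow requires the solution of a large nonlinear system whose unknowns are concentrations. Van Veldhuizen, Vuik, and Kleijn [1] keep these nonnegative by projecting the Newton–Krylov iterates. The projection can destroy descent, so Chen and Vuik [2] added a projected gradient step as a safeguard. They obtain stationarity of accumulation points and, near a regular zero and for suitable forcing terms, eventual acceptance of full Newton steps and superlinear convergence [2, Theorems 4 and 5].

These results concern one fixed system, whereas the method is intended for very fine grids. Newton's method converges in a neighborhood that does not shrink with the mesh size, and the projection is nonexpansive. One may therefore hope that the local result in [2] holds uniformly in the mesh size. We show that it does not. The Euclidean residual measures two derivatives of the error, and clipping creates kinks. The line search then rejects very accurate Newton points and leaves the work to the gradient steps.

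We study systems of the form
$$
F(u)=L_hu+f_h(x,u(x))=0,\qquad u\ge0. \tag{1}
$$
Here $u$ is an $\mathbb R^m$-valued function on the grid of width $h=2\pi/N\le1$ in the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^\nu$, $\nu\le3$. The linear operator $L_h$ represents diffusion and advection. We use the merit functions
$$
\Theta(u)=\tfrac12\|F(u)\|_{s-2}^2,\qquad 1\le s\le2, \tag{2}
$$
where $\|\cdot\|_r$ is the discrete $H^r$ norm. The choice in [2] is $s=2$. With exact linear solves, and with the regularity assumption (H) and the scaling of Section 2, we prove the following.

* For $s\ge3/2$, $O(h^{-2s})$ iterations reduce the residual by any fixed factor near the solution. This order is attained for a mass-action system, from smooth starting points arbitrarily close to the solution (Theorems 5(b) and 6, Example 8).
* For $s<3/2$, all full Newton steps are accepted in a neighborhood independent of $h$, and convergence is uniformly superlinear (Theorem 5(a)).
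* For one monotone scalar equation, the lower bound of order $h^{-2s}$, $s\ge3/2$, holds for every switching and damping rule that does not increase $\Theta$. For $s=2$, arbitrary gradient step lengths and bounded nonmonotone residuals still require order $1/h$ iterations. Without a line search, four projected Newton steps solve this equation to an error below $2\cdot10^{-15}$ on every grid (Example 9, Theorem 10).

Mesh independence is known for Newton's method [3, 4], for inexact Newton–multigrid methods [5], and for classes of generalized and semismooth equations [6, 7]. These results do not treat a clipped Newton step followed by a residual test. The closest negative result we know is due to Papadopoulos and Hintermüller [8]. They prove that primal-dual active set methods for obstacle problems release nodes one layer at a time, and they observe iteration counts of order $1/h$. In our examples there is no contact set to identify, because the constrained solution solves the unconstrained equation.

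The number $3/2$ is familiar from function space theory. Bourdaud and Meyer [9] and Oswald [10] showed that $u\mapsto\max\{u,0\}$ is bounded on $H^s$ for $0\le s<3/2$ and that this range is sharp; see also [11]. Interpolation with the Lipschitz bound in $L^2$, as in Musina and Nazarov [12], gives Hölder exponents below $1-2s/3$. Newton's method needs an exponent above $1/2$. We prove the sharp exponent $1-s/3$ at nonnegative functions bounded in $H^3$, for perturbations measured in $H^2$, uniformly in the grid.

Section 2 states the method and proves the general bounds. Section 3 contains the two examples, and Section 4 concludes.

We use the following notation. The inner product $\langle u,v\rangle$ is the mean of $u(x)\cdot v(x)$ over the grid, and $\|\cdot\|$ is its norm. With the standard difference Laplacian $\Delta_h$, we put $A=I-\Delta_h$ and $\|u\|_r=\|A^{r/2}u\|$. We write $u_\pm=\max\{\pm u,0\}$ componentwise, so $u_+$ is the projection onto the feasible set. Continuous functions are identified with their restrictions to the grid. Positive constants $c,C$ may change from line to line and never depend on $h$.

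## 2. MESH DEPENDENCE OF THE FEASIBLE PROJECTED NEWTON METHOD

We assume that the following holds with a constant $K$ independent of $h$.

**(H)** The functions $f_h(x,\cdot)$ are $C^2$, with second derivatives bounded by $K$. System (1) has a solution $u^*\ge0$ with $\|u^*\|_3\le K$, and
$$
K^{-1}\|y\|_r\le\|F'(u^*)y\|_{r-2}\le K\|y\|_r\qquad\text{for all } y \text{ and } 1\le r\le2 .
$$

The condition on $f_h$ covers mass-action reactions of order at most two. The last condition is uniform elliptic regularity of the linearization.

**Algorithm 1.** Fix $t,\sigma,\lambda_0\in(0,1)$, $\gamma>0$ and a finite set $\Lambda=\{1,\lambda_0,\dots,\lambda_0^J\}$, all independent of $h$. Given $u^k\ge0$:

1. Solve $F'(u^k)d^k=-F(u^k)$. Put $u^{k+1}=(u^k+\lambda d^k)_+$ for the largest $\lambda\in\Lambda$ such that
$$
\|F((u^k+\lambda d^k)_+)\|_{s-2}\le(1-t\lambda)\|F(u^k)\|_{s-2}. \tag{3}
$$
2. If step 1 fails, put $u^{k+1}=(u^k-\tau\nabla\Theta(u^k))_+$ for the largest $\tau\in\{\gamma h^{2s}\lambda_0^j:j\ge0\}$ such that
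$$
\Theta(u^{k+1})\le\Theta(u^k)+\sigma\langle\nabla\Theta(u^k),u^{k+1}-u^k\rangle. \tag{4}
$$

This is [2, Algorithm 1] with zero forcing terms, applied to $\gamma^{1/2}h^sA^{s/2-1}F$, whose Jacobian at $u^*$ has norm of order one. For $s=2$ and $\gamma=1$, this is the usual scaling $h^2F$. We count a failed Newton search and the following gradient step as one iteration. As in the convergence proof in [2], the search in step 2 is not truncated.

The projection inequality [13, Lemma 2.1] shows that $p=(u-\tau\nabla\Theta(u))_+-u$ satisfies
$$
\|p\|^2\le-\tau\langle\nabla\Theta(u),p\rangle\qquad(u\ge0). \tag{5}
$$
Suppose that $\Theta$ never increases along a sequence starting at $u^0$. By (4), (5) and the Cauchy–Schwarz inequality, any $k$ gradient steps in it that satisfy (4) with $\tau\le\gamma h^{2s}$ have total length
$$
\sum\|u^{j+1}-u^j\|\le\big(k\gamma h^{2s}\,\Theta(u^0)/\sigma\big)^{1/2}. \tag{6}
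$$

The eigenvalue of $A$ at the frequency $\xi$, $|\xi_i|\le N/2$, is uniformly comparable to $1+|\xi|^2$. We use the standard estimates
$$
\|y\|_s\le Ch^{-s}\|y\|,\qquad \|y_+\|_1\le\|y\|_1,\qquad \|y\|_{7/8}\le\|y\|^{1/8}\|y\|_1^{7/8}, \tag{7}
$$
$$
\big\|\,|y|\,|z|\,\big\|\le C\|y\|_{7/8}\|z\|_{7/8}. \tag{8}
$$
Estimate (8) follows from the Hausdorff–Young and Hölder inequalities, because $\sum_{\xi\in\mathbb Z^\nu}(1+|\xi|^2)^{-7/4}<\infty$.

We first study the projection. The next lemma says that a smooth sequence which dips only slightly below zero must cross zero slowly. It is a summed analogue of Glaeser's inequality for nonnegative functions [14].

**Lemma 1**
Let $\phi,w$ be real sequences with a common period, let $\rho\ge0$, and suppose that $v=\phi+w\ge-\rho$. Write $Dv_i=v_{i+1}-v_i$. Then, with sums over one period,
$$
\sum_i(v_iv_{i+1})_-\le4\max_i|Dw_i|\sum_i|D^2w_i|+16\rho\sum_i|D^3\phi_i|. \tag{9}
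$$

*Proof*
Put $p=Dv$ and consider an upward crossing $v_i<0<v_{i+1}$. Then
$$
|v_iv_{i+1}|\le\min\{p_i^2/4,\ \rho p_i\}. \tag{10}
$$
Let $a<i<b$ be the nearest indices with $p_a\le0$ and $p_b\le0$; they exist by periodicity. Define
$$
W=\max_{a\le j,l\le b}|Dw_j-Dw_l|,\qquad B=\sum_{j=a}^{b-1}|D^3\phi_j|.
$$
We claim that
$$
|v_iv_{i+1}|\le W^2+8\rho B. \tag{11}
$$
By (10), we may assume $p_i>2W$ and $p_i>4B$. Since $D\phi_b-D\phi_i\le-p_i+W<0$, some $D^2\phi_j$ with $i\le j<b$ is negative. Hence $D^2\phi_j\le B$ for all $a\le j<b$, and
$$
p_{i-j}\ge p_i-W-jB>p_i/2-jB,\qquad 0\le j\le i-a.
$$
Taking $j=i-a$ gives $(i-a)B>p_i/2$. Thus $B>0$, and $l=\lfloor p_i/(4B)\rfloor$ satisfies $p_i/(8B)\le l\le i-a$. It follows that
$$
\rho\ge v_i-v_{i-l}=\sum_{j=1}^lp_{i-j}\ge\frac{lp_i}{4}\ge\frac{p_i^2}{32B}.
$$
Together with (10), this proves (11).

The sequence $v$ increases strictly from index $a+1$ to index $b$. Therefore the sets $\{a,\dots,b-1\}$ belonging to different upward crossings are disjoint modulo the period. Also, $W^2\le2\max|Dw|\sum_{j=a}^{b-1}|D^2w_j|$. Summing (11) bounds the contribution of the upward crossings by half the right side of (9). Reversing the index gives the same bound for the downward crossings. □

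**Lemma 2**
Let $0<s<3/2$. If grid functions $\phi,w$ satisfy $\phi\ge0$, $\|\phi\|_3\le K$ and $\|w\|_2\le1$, then
$$
\|(\phi+w)_+-\phi\|_s\le C\|w\|_2^{\,1-s/3}, \tag{12}
$$
where $C$ depends only on $s,K,\nu,m$.

*Proof*
It suffices to treat one component. Put $v=\phi+w$, $z=v_-$ and $\varrho=\|w\|_2$. Since $v_+-\phi=w+z$, we need only estimate $z$. Note that $0\le z\le|w|$.

Fix a coordinate direction and a positive multiple $\zeta$ of $h$. Let $D_\zeta y(x)=y(x+\zeta)-y(x)$, with the shift taken in that direction. Comparing Fourier symbols gives $\|D_\zeta^ry\|\le\zeta^r\|y\|_r$ for $r=1,2,3$. From $z=v_+-w-\phi$ we obtain
$$
\|D_\zeta^2z\|^2=\langle D_\zeta^2z,D_\zeta^2v_+\rangle-\langle D_\zeta^2z,D_\zeta^2w\rangle-\langle D_\zeta^2z,D_\zeta^2\phi\rangle. \tag{13}
$$
By summation by parts, the last term is at most $\|D_\zeta z\|\,\|D_\zeta^3\phi\|\le2K\zeta^3\varrho$ in modulus. The middle term is at most $\frac12\|D_\zeta^2z\|^2+\zeta^3\varrho^2$, because
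$$
\|D_\zeta^2w\|^2\le2\|D_\zeta w\|\,\|D_\zeta^2w\|\le2\zeta^3\varrho^2 .
$$

The operator $(D_\zeta^2)^\top D_\zeta^2$ has stencil $(1,-4,6,-4,1)$. Since $z,v_+\ge0$ and $zv_+=0$, the first term of (13) is at most the mean of $(v(x)v(x+2\zeta))_-$. Let $\rho(x)$ be the maximum of $|w|+|D_hw|/h$ on the grid line through $x$ in the chosen direction. The one-dimensional Sobolev inequality on each line gives $\|\rho\|\le C\varrho$. Moreover, $v\ge-\rho$ and $|D_{2\zeta}w|\le2\zeta\rho$. We apply Lemma 1 to each orbit of the shift by $2\zeta$ and sum, obtaining
$$
\langle D_\zeta^2z,D_\zeta^2v_+\rangle\le\big\langle\rho,\ 8\zeta|D_{2\zeta}^2w|+16|D_{2\zeta}^3\phi|\big\rangle\le C\zeta^3\varrho .
$$
Combining these bounds with $\|D_\zeta^2z\|\le4\varrho$ yields
$$
\|D_\zeta^2z\|^2\le C\min\{\zeta^3\varrho,\ \varrho^2\}. \tag{14}
$$

For a frequency $\xi\ne0$, choose a direction $i$ with $|\xi_i|$ maximal. Some $\zeta=2^lh$, $l\ge0$, satisfies $\zeta|\xi_i|\in(\pi/2,\pi]$. For this $\zeta$, the symbol of $D_\zeta^2$ has modulus at least $2$. Parseval's identity therefore gives
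$$
\|z\|_s^2\le C\|z\|^2+C\sum_{\text{directions}}\ \sum_{\zeta=2^lh,\ l\ge0}\zeta^{-2s}\|D_\zeta^2z\|^2 .
$$
Insert (14) and split the sum at $\zeta=\varrho^{1/3}$. Since $0<s<3/2$, both geometric sums are at most $C\varrho^{2-2s/3}$. □

The next lemma keeps bounded grid functions away from kinks.

**Lemma 3**
Let $O\subset\mathbb T$ be open. Let $\mathcal K\subset C(\overline O)$ be compact, and suppose that no member of $\mathcal K$ agrees almost everywhere on $O$ with a function in $H^{3/2}(\mathbb T)$. For each $R$ there are $\delta_1,h_1>0$ such that
$$
\|\mathbf 1_O(y-z)\|\ge\delta_1\qquad\text{whenever } h\le h_1,\quad \|y\|_{3/2}\le R,\quad z\in\mathcal K .
$$

*Proof*
Otherwise there are $h_j\to0$, $y_j$ and $z_j$ for which this distance tends to zero. Along a subsequence, $z_j\to z\in\mathcal K$ uniformly, and every discrete Fourier coefficient of $y_j$ converges. By Fatou's lemma, the limits are the Fourier coefficients of some $y\in H^{3/2}(\mathbb T)$. Thus $\langle y_j,\chi\rangle$ tends to the mean of $y\cdot\chi$ for every trigonometric polynomial $\chi$. As $\|y_j\|\le R$, the same holds for every continuous $\chi$. If $\chi$ is supported in $O$, the limit is also the mean of $z\cdot\chi$. Hence $y=z$ almost everywhere on $O$, a contradiction. □

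If a smooth function $y$ of one variable has a simple zero, then $y_+$ agrees with no $H^{3/2}$ function near that zero. Indeed, after multiplication by a smooth cutoff, its second derivative is a nonzero point mass plus an $L^2$ function. Its Fourier coefficients therefore have exact order $|\xi|^{-2}$, and $\sum|\xi|^3|\xi|^{-4}$ diverges.

We also need the usual Newton estimates, on a neighborhood defined by a weak norm.

**Lemma 4**
Assume (H). There is $\delta_0>0$, independent of $h$, such that the following holds on $U=\{u:\|u-u^*\|_{7/8}\le\delta_0\}$. With $e=u-u^*$,
$$
c\|e\|_s\le\|F(u)\|_{s-2}\le C\|e\|_s,\quad \|F'(u)y\|_{s-2}\le C\|y\|_s,\quad \|F'(u)^{-1}y\|_2\le C\|y\|. \tag{15}
$$
The error $w(u)=e-F'(u)^{-1}F(u)$ of the unprojected Newton point satisfies
$$
\|w(u)\|_2\le C\|e\|_{7/8}^2,\qquad\|w(u)-w(\tilde u)\|_2\le C\|u-\tilde u\|_{7/8}\qquad(u,\tilde u\in U). \tag{16}
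$$

*Proof*
By (H) and (8), for all $u,p,y$,
$$
\begin{aligned}
\|(F'(u+p)-F'(u))y\|&\le C\|p\|_{7/8}\|y\|_{7/8},\\
\|F(u+p)-F(u)-F'(u)p\|&\le C\|p\|_{7/8}^2 .
\end{aligned} \tag{17}
$$
For small $\delta_0$, (15) follows from (H) by perturbation. Put $r(u)=F'(u)e-F(u)$. Then $F'(u)w(u)=r(u)$, and $\|r(u)\|\le C\|e\|_{7/8}^2$ by (17). This gives the first part of (16).

The operator $L_h$ cancels in $r$, and pointwise
$$
|r(u)-r(\tilde u)|\le C(|u-u^*|+|\tilde u-u^*|)\,|u-\tilde u|.
$$
The second part of (16) now follows from (8), (15), (17) and the identity
$$
F'(u)\big(w(u)-w(\tilde u)\big)=r(u)-r(\tilde u)-\big(F'(u)-F'(\tilde u)\big)w(\tilde u).\qquad\square
$$

We can now prove the upper bounds.

**Theorem 5**
Assume (H), and let $1\le s\le2$. There are $\delta,c,C>0$, independent of $h$, such that Algorithm 1 has the following properties whenever $u^0\ge0$ and $\|u^0-u^*\|_s\le\delta$.

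(a) If $s<3/2$, every iteration accepts the Newton step with $\lambda=1$, the iterates converge to $u^*$, and
$$
\|u^{k+1}-u^*\|_s\le C\|u^k-u^*\|_s^{\,2-2s/3}. \tag{18}
$$

(b) For every $s\in[1,2]$, the iterates stay in $U$ and
$$
\Theta(u^{k+1})\le(1-ch^{2s})\,\Theta(u^k). \tag{19}
$$

*Proof*
Write $u=u^k$, $e=u-u^*$ and $w=w(u)$.

(a) Suppose $\|e\|_s\le\delta$. The full projected step is $u^+=(u^*+w)_+$. Lemma 2 and (16) give $\|u^+-u^*\|_s\le C\|e\|_s^{2-2s/3}$. The exponent exceeds one. For small $\delta$, the error is therefore at least halved, and (15) gives
$$
\|F(u^+)\|_{s-2}\le C\delta^{1-2s/3}\|F(u)\|_{s-2}\le(1-t)\|F(u)\|_{s-2}.
$$
The step is accepted, and the assertion follows by induction.

(b) Suppose inductively that $u\in U$ and $\Theta(u)\le\Theta(u^0)$. Then $\|e\|_s\le C\delta$ by (15).

A Newton trial point is $v_+$, where $v=u^*+(1-\lambda)e+\lambda w$. We have $\|v_+-u^*\|\le C\delta$ and $\|v_+-u^*\|_1\le\|v\|_1+K\le C$. By (7), $v_+\in U$ for small $\delta$. If this point is accepted, then (3) implies (19), because $\Lambda$ is finite.

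For a gradient step, (7) and (15) give $\|\nabla\Theta(u)\|\le Ch^{-s}\delta$. Every trial displacement $p$ thus satisfies
$$
\|p\|_s\le Ch^{-s}\tau\|\nabla\Theta(u)\|\le C\delta,
$$
so $u+p\in U$ for small $\delta$. Expanding the square in (2), and using (15), (17), (7) and (5), we find
$$
\Theta(u+p)-\Theta(u)\le\langle\nabla\Theta(u),p\rangle+C\|p\|_s^2\le(1-C\tau h^{-2s})\langle\nabla\Theta(u),p\rangle .
$$
Consequently the accepted step length satisfies $\tau\ge ch^{2s}$.

Since $F'(u)e=F(u)+r(u)$, we have $\langle\nabla\Theta(u),e\rangle\ge\Theta(u)$ for small $\delta$. Also $\|e\|^2\le C\Theta(u)$. The vector $p$ minimizes $\langle\nabla\Theta(u),q\rangle+\|q\|^2/(2\tau)$ subject to $u+q\ge0$. Comparison with $q=-\theta e$, $0\le\theta\le1$, gives
$$
\langle\nabla\Theta(u),p\rangle\le(-\theta+C\theta^2/\tau)\,\Theta(u).
$$
If $\theta$ is a small fixed multiple of $\tau$, the right side is at most $-c\tau\Theta(u)$. Now (4) gives (19). □

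The next theorem gives a condition under which the slow rate actually occurs.

**Theorem 6**
Assume (H), and let $3/2\le s\le2$. Let $u^0\ge0$ and $v$ be continuous functions on $\mathbb T$. Suppose that $\|u^0-u^*\|_s\le\delta$ for small $h$, with $\delta$ from Theorem 5, and that $\|u^0+d^0-v\|\to0$ as $h\to0$. Suppose also that
$$
z_\lambda:=\big((1-\lambda)u^0+\lambda v\big)_+\notin H^{3/2}(\mathbb T)\qquad\text{for every }\lambda\in\Lambda. \tag{20}
$$
Then there is $c_0>0$ such that, for all small $h$ and all $k\le c_0h^{-2s}$, every Newton trial at $u^k$ is rejected and
$$
\|u^k-u^0\|\le C(kh^{2s})^{1/2}. \tag{21}
$$

*Proof*
By Theorem 5(b) and (15), all iterates lie in $U$ and satisfy $\|u^j\|_{3/2}\le R$, with $R$ independent of $h$. Let $c_0\le1$, and suppose that the first $k\le c_0h^{-2s}$ steps were gradient steps. Then (6) gives (21), and (7) gives $\|u^k-u^0\|_{7/8}\le Cc_0^{1/16}$.

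We have $u^k+\lambda d^k=(1-\lambda)u^k+\lambda(u^*+w(u^k))$. By (16) and nonexpansiveness,
$$
\|(u^k+\lambda d^k)_+-z_\lambda\|\le Cc_0^{1/16}+\|u^0+d^0-v\| .
$$
Apply Lemma 3 with $O=\mathbb T$ and $\mathcal K=\{z_\lambda:\lambda\in\Lambda\}$. For small $c_0$ and $h$, the right side is less than $\delta_1$. Each trial point then has $\|\cdot\|_{3/2}$ norm greater than $R$, so it cannot be the next iterate. Induction on $k$ completes the proof. □

**Remark 7**
The exponent in Lemma 2 is sharp. Take $\phi=j^{-3}(1+\cos jx)$ and $w=-j^{-3}$. Then $\|\phi\|_3$ is bounded and $\|w\|_2=j^{-3}$, while the left side of (12) is at least $cj^{s-3}$ on sufficiently fine grids.

The proof of Theorem 5(a) also applies to any norm uniformly equivalent to $\|\cdot\|_{s-2}$. For $s=1$, one may therefore use $\langle F,BF\rangle^{1/2}$ in (3), where $B$ is a symmetric preconditioner spectrally equivalent to $A^{-1}$. Part (a) also allows inexact solves with $\|F+F'd\|\le C\|F\|_{s-2}^2$, since these preserve $\|w\|_2\le C\|e\|_s^2$.

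## 3. EXAMPLES

Both examples are one-dimensional. They extend to $\nu=2,3$ by taking data that depend only on the first coordinate.

**Example 8**
Consider two diffusing species that react according to $S_1+S_2\to\text{products}$. A backward Euler step of length one from the state $(1,0)$ gives
$$
\begin{cases}Au_1+u_1u_2-1=0,\\ Au_2+u_1u_2=0.\end{cases} \tag{22}
$$
For $u_1\ge0$, the second equation forces $u_2=0$. Hence $u^*=(1,0)$ is the only nonnegative solution. The Jacobian there is $\begin{pmatrix}A&I\\0&A+I\end{pmatrix}$, so (H) holds. For small $\varepsilon>0$, take
$$
u^0=\big(1-\varepsilon(1+2\cos x),\ \ \varepsilon(1-\cos x)\big).
$$
The Newton error $w=w(u^0)$ solves
$$
F'(u^0)w=\varepsilon^2(\cos2x-\cos x)\,(1,1)^\top .
$$
Let $W$ solve the same system with $\Delta_h$ replaced by $\partial_x^2$. A Neumann series in $H^2(\mathbb T)\subset C^1(\mathbb T)$ shows that $W$ exists and that
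$$
W_2=\varepsilon^2V+O(\varepsilon^3)\ \text{ in } C^1,\qquad V=\tfrac16\cos2x-\tfrac13\cos x .
$$
The coefficients are smooth, so $W$ is smooth. Consistency and (15) give $\|w-W\|_2=O(h^2)$. We may thus take $v=u^*+W$ in Theorem 6.

To verify (20), it suffices to find a simple zero of the second component
$$
y_\lambda=(1-\lambda)\varepsilon(1-\cos x)+\lambda W_2 .
$$
The function $V$ has a simple zero where $\cos x=(1-\sqrt3)/2$. This zero persists in $W_2$ for small $\varepsilon$, which settles $\lambda=1$.

For $\lambda<1$ and small $\varepsilon$, we have $y_\lambda(0)<0<y_\lambda(\pi/2)$, since $V(0)=-1/6$. A zero $x_0\in(0,\pi/2)$ satisfies
$$
(1-\lambda)(1-\cos x_0)=-\lambda\varepsilon\big(V(x_0)+O(\varepsilon)\big).
$$
Hence $x_0\to0$ as $\varepsilon\to0$, and then $x_0\ge c\sqrt\varepsilon$. Therefore $y_\lambda'(x_0)=(1-\lambda)\varepsilon\sin x_0+O(\varepsilon^2)>0$. As $\Lambda$ is finite, (20) holds for all small $\varepsilon$.

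Let $k_h$ be the first index with $\|u^{k_h}-u^*\|\le\frac12\|u^0-u^*\|$. Note that $\|u^0-u^*\|_s\le C\|u^0-u^*\|$. For $3/2\le s\le2$, every sufficiently small fixed $\varepsilon$, and all small $h$, estimates (21), (19) and (15) yield
$$
c_\varepsilon h^{-2s}\le k_h\le Ch^{-2s},\qquad c_\varepsilon>0. \tag{23}
$$
For the merit function of [2], the order is $h^{-4}$.

Example 8 uses the finiteness of $\Lambda$ and the upper bound on $\tau$. The next example shows that removing these restrictions does not restore mesh independence.

**Example 9**
Choose smooth, even, periodic functions $\phi$ and $a$ as follows. Let $0\le\phi\le2$, with $\phi(x)=x^2$ on $E=[-1,1]$. Let $a=0$ on $E$ and $0<a\le1$ elsewhere. Put
$$
F(u)=-\Delta_h(u-\phi)+a\,g(u-\phi),\qquad g(e)=e-\tfrac18\big(\sqrt{1+e^2}-1\big). \tag{24}
$$
Since $7/8\le g'\le9/8$, the Jacobian has the form $-\Delta_h+b$ with $\frac78a\le b\le\frac98a$. Likewise, $F(u)=(-\Delta_h+b)(u-\phi)$ for another such $b$.

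The Poincaré inequality gives $\langle(-\Delta_h+b)y,y\rangle\ge c\|y\|_1^2$. Together with $Ay=(-\Delta_h+b)y+(1-b)y$, this implies
$$
c\|y\|_r\le\|(-\Delta_h+b)y\|_{r-2}\le C\|y\|_r,\qquad1\le r\le2. \tag{25}
$$
Thus $F$ is strongly monotone, its only zero is $\phi$, and (H) holds.

Let $e=u-\phi$, and write the unprojected Newton point as $\phi-z$. Then
$$
\big(-\Delta_h+ag'(e)\big)z=a\psi(e),\qquad\psi(e)=g(e)-eg'(e)=\tfrac18\big(1-(1+e^2)^{-1/2}\big). \tag{26}
$$
The discrete maximum principle gives
$$
0\le z\le\tfrac87\max\psi(e)\le\min\{1/7,\ \|e\|_\infty^2/14\}. \tag{27}
$$
Projection does not increase the pointwise error. From any starting point and on any grid, the undamped projected Newton iterates therefore have maximum errors at most
$$
1/7,\qquad1/686,\qquad1.6\cdot10^{-7},\qquad2\cdot10^{-15}.
$$

We compare this with methods that keep the residual bounded. Let $u^0,\dots,u^k$ be even, nonnegative grid functions. Each step is designated either a *Newton step*, $u^{j+1}=(u^j+\lambda_jd^j)_+$ with any $\lambda_j\in[0,1]$, or an *auxiliary step*, which is otherwise unrestricted. Newton steps and projected gradient steps preserve evenness.

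**Theorem 10**
For (24), fix $3/2\le s\le2$, $0<\varepsilon\le1$ and $M>0$. There are $c_1,h_0>0$ such that the following holds for $h\le h_0$. Suppose that $u^0=(1+\varepsilon)\phi$ and $\|F(u^j)\|_{s-2}\le M$ for all $j\le k$. Then
$$
\|u^k-\phi\|_\infty\ge\varepsilon/4
$$
in each of the following cases:

(a) the lengths $\|u^{j+1}-u^j\|$ of the auxiliary steps sum to at most $c_1$;

(b) $s=2$, $k\le c_1/h$, and each auxiliary step has the form $u^{j+1}=(u^j-\tau_j\nabla\Theta(u^j))_+$ with an arbitrary $\tau_j\ge0$.

*Proof*
Put $e^j=u^j-\phi$. By (25) and the Cauchy–Schwarz inequality, there is $R$ independent of $h$ such that
$$
\|u^j\|_s\le R,\qquad|e^j(x)-e^j(y)|\le R|x-y|^{1/2}. \tag{28}
$$
The solution $z$ of (26) at $u^j$ is even and satisfies $\Delta_hz=0$ on $E$. It therefore equals a constant $z_j\in[0,1/7]$ on $E$. A Newton step there reads
$$
u^{j+1}=\big((1-\lambda_j)u^j+\lambda_j(x^2-z_j)\big)_+. \tag{29}
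$$

We first show that there are $\theta\in(0,1/8]$ and $\omega\in(0,1/7]$ such that, for small $h$,
$$
e^j\ge\varepsilon/4\ \text{ at some node of }[1-\theta,1]\quad\Longrightarrow\quad z_j\ge\omega. \tag{30}
$$
Choose $\theta$ with $R\sqrt{2\theta}\le\varepsilon/8$. By (28), the premise gives $e^j\ge\varepsilon/8$ on $[1,1+\theta]$. Hence the mean of $a\psi(e^j)$ is bounded below by a positive constant. By (26) and (27), $(2-\Delta_h)z\ge a\psi(e^j)$. The inverse of $2-\Delta_h$ is convolution with a positive kernel of total mass $1/2$. This kernel is proportional to $\cosh(\mu(\pi-|x|))$ for $|x|\le\pi$, where $\cosh\mu h=1+h^2$, so that $\mu\le\sqrt2$. Thus $z$ is at least the mean of $a\psi(e^j)$ divided by $2\cosh(\sqrt2\pi)$. This proves (30).

Set $\lambda_j=0$ for auxiliary steps. Define $p_0=1$, $\beta_0=0$ and
$$
p_{j+1}=(1-\lambda_j)p_j,\qquad\beta_{j+1}=(1-\lambda_j)\beta_j+\lambda_jz_j,\qquad q_j(x)=(1+\varepsilon p_j)x^2-\beta_j .
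$$
Then $0\le\beta_j\le1/7$ and $q_{j+1}=(1-\lambda_j)q_j+\lambda_j(x^2-z_j)$. Put $\bar\beta=\min\{\omega/4,\varepsilon/16\}$. In both cases we prove by induction that
$$
\omega(1-p_j)\le\beta_j\le\bar\beta. \tag{31}
$$
These inequalities imply $p_j\ge3/4$, and hence
$$
q_j(x)-x^2\ge\varepsilon\big(\tfrac34\cdot\tfrac{49}{64}-\tfrac1{16}\big)\ge\varepsilon/2\qquad\text{on }[1-\theta,1]. \tag{32}
$$
The left inequality in (31) passes from $j$ to $j+1$ whenever $z_j\ge\omega$.

*Case (a).* Apply Lemma 3 with $O=(-1,1)$ and
$$
\mathcal K=\{(\alpha x^2-\beta)_+:\ 1\le\alpha\le2,\ \bar\beta\le\beta\le1/7\}.
$$
Each of these parabolas has a simple zero in $O$. Choose $c_1<\delta_1$ so small that, on fine grids, every function of norm at most $c_1$ has modulus at most $\varepsilon/4$ at some node of $[1-\theta,1]$.

Let $S_j$ be the total length of the auxiliary steps before $u^j$. We prove (31) together with
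$$
\|\mathbf 1_E(u^j-(q_j)_+)\|\le S_j. \tag{33}
$$
Both hold for $j=0$. If they hold for $j$, then (32) and (33) give the premise of (30). Thus $z_j\ge\omega\ge\beta_j$.

For an auxiliary step, (33) at $j+1$ follows from the triangle inequality. For a Newton step, we have
$$
\big((1-\lambda_j)(q_j)_++\lambda_j(x^2-z_j)\big)_+=(q_{j+1})_+ .
$$
This is immediate where $q_j\ge0$. Where $q_j<0$, we have $x^2<\beta_j\le z_j$, and both sides vanish. So (33) at $j+1$ follows from (29) and nonexpansiveness.

If $\beta_{j+1}\ge\bar\beta$, then $(q_{j+1})_+\in\mathcal K$, and (28) and (33) contradict Lemma 3. This completes the induction. Finally, (32) and (33) at $j=k$ give the assertion.

*Case (b).* Choose $\ell>0$ with $2\ell\le\theta$ and $18\ell^2\le\bar\beta$. Take $c_1\le\ell/2$ and $h\le\ell$. Let $Z_j$ be the set of nodes in $[\ell+2jh,\,1-2jh]$. For $j\le k$, its first node is at most $3\ell$, and its last node lies in $[1-\theta,1]$.

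We prove inductively that $u^j=q_j$ on $Z_j$ and that $\beta_j\ge\omega(1-p_j)$. Both hold for $j=0$. If they hold for $j$, nonnegativity at the first node of $Z_j$ gives $\beta_j\le18\ell^2\le\bar\beta$. So (31) holds. By (32) at the last node and (30), $z_j\ge\omega$. It remains to show that $u^{j+1}=q_{j+1}$ on $Z_{j+1}$.

For a gradient step, $e^j$ is a quadratic polynomial on $Z_j$, where $a=0$. Hence $\nabla\Theta(u^j)=\Delta_h^2e^j=0$ on $Z_{j+1}$, and the step changes nothing there.

For a Newton step, (29) gives $u^{j+1}=(q_{j+1})_+$ on $Z_j$. Suppose that $q_{j+1}$ is negative somewhere on $Z_{j+1}$. Let $x$ be the largest node in $(0,1]$ where it is negative. Then $\ell+2(j+1)h\le x<7^{-1/2}$, so the nodes $x-h,\dots,x+2h$ lie in $Z_j$. The function $u^{j+1}$ vanishes at the first two of these nodes. It increases by at least $2\ell h$ between the last two. Consequently
$$
\Delta_hu^{j+1}(x)+\Delta_hu^{j+1}(x+h)\ge2\ell/h .
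$$
This gives $\|u^{j+1}\|_2\ge\ell(2\pi h)^{-1/2}$, contradicting (28) for small $h$. The induction is complete, and (32) at $j=k$ gives the assertion. □

Theorem 10 has three consequences for reaching an error below $\varepsilon/4$ on fine grids.

1. Damped projected Newton steps alone never reach it while the residual stays below $M$.
2. If $\Theta$ is nonincreasing and the auxiliary steps are gradient steps as in Algorithm 1, then (6) and case (a) show that at least $c_\varepsilon h^{-2s}$ of them are needed. This holds for every switching rule and every Newton damping.
3. For $s=2$, at least a fixed multiple of $N$ iterations is needed for arbitrary gradient step lengths, and hence for every scalar rescaling of $F$. This includes all nonmonotone line searches that keep the residual within a fixed multiple of its initial value.

## 4. SUMMARY AND CONCLUSIONS

The local convergence theorem of [2] has no mesh-independent extension to reaction–diffusion systems. With exact solves and the usual scaling, the method can need order $h^{-4}$ iterations from smooth starting points arbitrarily close to a regular solution. Under (H), this is the worst possible local order.

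Among the merit functions (2), mesh-independent local superlinear convergence holds for all systems satisfying (H) exactly when $s<3/2$. At $s=3/2$, the worst-case local count already has order $h^{-3}$. Measuring the residual in a discrete $H^{-1}$ norm removes the local difficulty, at the cost of one preconditioner application per trial point.

The results are proved for periodic uniform grids. The lower bounds concern exact Newton directions, and their constants depend on the starting function. We do not claim that the order $1/h$ for unrestricted gradient step lengths is sharp.
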